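# Confidence intervals for Gaussian multi-task regression beyond sparsity n/log p

Claude

*Autonomous unpublished manuscript*

**Public summary**

- For Gaussian data with a sparse, well-conditioned precision matrix, we find how many tasks are needed for confidence intervals as short as those of an oracle who knows the support.
- The threshold is $\binom ps^{2/(n-s)}$ tasks, with a sharp exponent. It holds when $p\ge n$ and $p/s\to\infty$, even if $s$ is a fixed fraction of $n$.
- The upper bound needs no condition on signal strength and no prescreened set. In general, the procedure searches over all subsets.

**Abstract:** We consider $q$ linear regressions on a common $n\times p$ Gaussian design, with i.i.d. Gaussian errors and a coefficient matrix that has at most $s$ nonzero rows of arbitrary size. The design covariance is unknown and well conditioned, and the relevant row of its inverse has $o(\sqrt n/\log p)$ nonzero entries. Let $p\ge n$, let $p/s\to\infty$, and let $s/n$ stay bounded away from one. We prove that the minimax average length of confidence intervals for the entries of a row equals the oracle least squares length multiplied by
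$$(1+o(1))\Big\{1+\frac{\rho^{1+o(1)}-1}{q}\Big\}^{1/2},\qquad \rho=\binom ps^{2/(n-s)}.$$
For $p=n^a$ and $q=n^b$ with $a>1$ and $b>0$, this gives a transition at $s/n=b/(b+2a-2)$. Below it the oracle length is attainable, and above it no uniformly valid intervals have length $O(n^{-1/2})$. Our intervals adapt to $s$ and to the noise level, and use an exhaustive spectral screening step. Forward selection can replace this step when $s=o(n)$, the average signal-to-noise ratio is bounded, and the signal is spread over enough task directions.

**Keywords:** confidence interval; multi-task regression; feature screening; minimax length; phase transition

## 1 Introduction

When many responses depend on the same few predictors, fitting them together should lower the cost of finding those predictors. Lounici et al. [1] showed that many tasks remove the factor $\log p$ from the estimation error, under a restricted eigenvalue condition. For a common Gaussian design, however, that condition already requires $n\gtrsim s\log(p/s)$. Obozinski et al. [2] obtained support recovery from fewer observations, assuming incoherence, a minimum signal strength and sufficiently different tasks.

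The theory of confidence intervals has a similar boundary. Debiasing [3] and its multi-task version [4] need $s$ to be of smaller order than $\sqrt n$, which cannot be avoided for a general unknown design covariance [5]. With a known or sparse precision matrix, efficient intervals exist for $s=o(n/\log^2p)$ [6], and more generally for $s\log(p/s)=o(n)$ [7]. For $q$ tasks, Bellec and Romon [8] require $sq+s\log(p/s)=o(n)$. Bradic et al. [9] drop coefficient sparsity altogether, but their length depends on a bound for the total signal.

Ma et al. [10], building on the hybrid orthogonalization of Li et al. [11], pointed past this boundary. For fixed $q$ and a very sparse precision matrix, their two-step projection estimator tolerates far more than $n/\log p$ important predictors. Their theorem assumes a small set, independent of the data, that contains all those predictors. It also assumes that the remaining signal is negligible. This leaves open when the data themselves permit efficient inference with $s\gg n/\log p$, and what role the number of tasks plays.

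We answer this question in the Gaussian model, under the assumptions in the abstract. In the worst case, not knowing the support adds about $(\rho-1)\sigma^2$ to the effective noise variance *summed over all tasks*. This cost is paid once, whatever the value of $q$. Hence, for growing $q$, the oracle length survives up to
$$2\log\binom ps\approx(n-s)\log q .$$
For example, with $p=n^2$ and $q=n$, any fixed ratio $s/n<1/3$ is allowed. If the spectral norm of the coefficient matrix is bounded and $q<s=o(n)$, the boundary moves to $s\log(p/s)\asymp nq$ and is reached in polynomial time.

The closest results outside the usual regime concern estimation and recovery. For one task, Verzelen [12] showed that the minimax prediction risk grows exponentially in $s\log(p/s)/n$, with unspecified constants in the exponent. Guo et al. [13] found the exact risk when this ratio vanishes and the design is isotropic. Reeves et al. [14] located the recovery threshold for binary signals at $n\log(1+\mathrm{SNR})=2s\log(p/s)$, for $s\le p^{1/2-\delta}$ and a large signal-to-noise ratio. This suggests the form of $\rho$ when $s=o(n)$. Jin and Rao [15] treated support recovery from several responses with a fixed number of nonzero rows. Our upper bound, in contrast, must hold for every row-sparse matrix, every $q$ and an unknown correlated design.

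Several tools are adapted from earlier work. The bias correction uses a leave-one-out comparison as in Refs. [6, 7]. The lower bounds use the area argument of Ref. [14], the geometric power allocation of superposition codes [16], a soft-covering bound [17], and Kaufman's energy method for projections [18]. The analysis of forward selection follows the usual argument for greedy algorithms [19].

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The $j$th row of $\mathbf B=(b_{j,t})$ is $\mathbf b^j$, and $\mathbf B_{-j}$ omits that row. For a design matrix, $\mathbf X_T$ keeps the columns in $T$ and $\mathbf X_{-j}$ omits the column $\mathbf x_j$. For fixed $\alpha\in(0,1)$, put $c_\alpha=\Phi^{-1}(1-\alpha/2)$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

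## 2 Inference procedure via spectral screening

### 2.1 Model setting

We observe
$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,\tag{1}$$
where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$ rows. The matrix $\mathbf E\in\mathbb R^{n\times q}$ is independent of $\mathbf X$ and has i.i.d. $N(0,\sigma^2)$ entries. Write $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}=(\theta_{i,j})$. We fix $j$ and seek intervals for $b_{j,1},\dots,b_{j,q}$.

Suppose that $\mathbf B$ has $s$ nonzero rows. Our benchmark is an oracle that runs least squares on these $s$ predictors, together with predictor $j$ and its $o(n)$ neighbours in $\boldsymbol\Theta$. Its intervals have asymptotic length
$$\ell_0=2c_\alpha\,\sigma\sqrt{\theta_{j,j}/(n-s)}.$$

### 2.2 Projection estimator

Fix $\eta\in(0,1/10)$, and put $N=\lfloor\eta n\rfloor$ and $m=n-4N-1$. The procedure uses the bounds $L$ and $s^*$ from Conditions 1 and 2 below. It does not use $s$ or $\sigma$.

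**Step 1: Projection.** Use $N$ observations to regress $\mathbf x_j$ on $\mathbf X_{-j}$ by the lasso, with loss $(2N)^{-1}\|\cdot\|^2$ and penalty level $4L\sqrt{\log p/N}$. Keep the $s^*$ coefficients of largest magnitude and call the result $\hat{\boldsymbol\gamma}$. From now on, $(\mathbf X,\mathbf Y)$ denotes the other $n-N$ observations.

Let $\mathbf z=\mathbf x_j-\mathbf X_{-j}\hat{\boldsymbol\gamma}$, and let the columns of $\mathbf Q=\mathbf Q(\mathbf z)$ be an orthonormal basis of $\mathbf z^\perp$. Split the rows of $(\mathbf Q^\top\mathbf X_{-j},\mathbf Q^\top\mathbf Y)$ into blocks $(\mathbf W_i,\mathbf Y_i)$, $i=0,1,2,3$, of sizes $m,N,N,N$. Given $\hat{\boldsymbol\gamma}$ and $\mathbf z$, these rows form an i.i.d. Gaussian regression sample (Lemma 1). Its coefficient matrix is $\boldsymbol\Pi=\mathbf B_{-j}+\hat{\boldsymbol\gamma}\mathbf b^j$, and we call its design covariance $\boldsymbol\Omega$. The prediction error of a matrix $\mathbf G$ is
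$$\operatorname{Err}(\mathbf G)=q\sigma^2+\|\boldsymbol\Omega^{1/2}(\boldsymbol\Pi-\mathbf G)\|^2 .$$

**Step 2: Screening.** If $q\le m$, set $\mathbf F=\mathbf Y_0$. Otherwise set
$$\mathbf F=(\mathbf Y_0\mathbf Y_0^\top)^{1/2}-d_{\min}\mathbf I_m,$$
where $d_{\min}$ is the smallest of the $m$ singular values of $\mathbf Y_0$. Let $\mathbf P_T$ project onto the column space of $\mathbf W_{0,T}$, and let $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$. For $1\le k\le m-2$, choose
$$\hat S_k\in\arg\min\Big\{\|\mathbf P_T^\perp\mathbf Y_0\|^2+\eta q\|\mathbf P_T^\perp\mathbf F\|_{\rm op}^2:\ |T|=k,\ \mathbf W_{0,T}^\top\mathbf W_{0,T}\succeq\eta m\mathbf I\Big\},\tag{2}$$
skipping any infeasible $k$. The spectral term stops one badly fitted task direction from hiding in the noise of the others.

The *candidates* are the zero matrix and the least squares fits on each $\hat S_k$. These fits are computed from block 0 and, when $k\le N-2$, also from block 1. Let $\tilde{\boldsymbol\Pi}$ be the candidate with the smallest residual sum of squares on block 2. Let $\hat\tau_t^2$ be its mean squared residual for task $t$ on that block.

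**Step 3: Bias correction.** Put $\lambda=(s^*\sqrt n)^{-1/2}$. For each task $t$, let $\hat{\mathbf u}_t$ minimize
$$(2N)^{-1}\|(\mathbf Y_3-\mathbf W_3\tilde{\boldsymbol\Pi})_t-\mathbf W_3\mathbf u\|^2+\lambda\hat\tau_t\|\mathbf u\|_1.\tag{3}$$
With $\hat{\boldsymbol\Pi}=\tilde{\boldsymbol\Pi}+(\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_q)$, define
$$\hat{\mathbf b}^j=\frac{\mathbf z^\top(\mathbf Y-\mathbf X_{-j}\hat{\boldsymbol\Pi})}{\|\mathbf z\|^2},\qquad CI_t=\Big[\hat b_{j,t}-\frac{c_\alpha\hat\tau_t}{\|\mathbf z\|},\ \hat b_{j,t}+\frac{c_\alpha\hat\tau_t}{\|\mathbf z\|}\Big].\tag{4}$$

The *forward version* of the procedure replaces (2) by forward selection on block 0. Starting from the empty set, each step adds the predictor that most reduces $\|\mathbf P_T^\perp\mathbf Y_0\|^2$. This version needs only polynomially many least squares and lasso fits.

## 3 Theoretical properties

**Condition 1.** We have $p\ge n$, and the eigenvalues of $\boldsymbol\Theta$ lie in $[1/L,L]$ for a constant $L\ge1$.

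**Condition 2.** Row $j$ of $\boldsymbol\Theta$ has at most $s^*$ nonzero off-diagonal entries, where $1\le s^*=o(\sqrt n/\log p)$.

**Condition 3.** $\mathbf B$ has at most $s$ nonzero rows, where $p/s\to\infty$ and $1\le s\le(1-\kappa)n$ for a constant $\kappa\in(0,1)$.

The sequence $q\ge1$ is arbitrary, and the nonzero rows may be arbitrarily weak or strong. Given the dimensions, let $\mathcal P_n$ be the set of all $(\mathbf B,\boldsymbol\Sigma,\sigma)$ satisfying these conditions. Every statement below is uniform over the parameters that it allows. Constants $c,C$ depend only on $L$ and $\kappa$, while $C_\eta$ may also depend on $\eta$. Recall that $\rho=\binom ps^{2/(n-s)}$.

**Definition 1 (attainable inflation).** A sequence $R_n$ is *attainable* on a class of parameters if there are intervals $I_1,\dots,I_q$ such that, uniformly on the class,
$$\frac1q\sum_{t=1}^q\mathbb P(b_{j,t}\in I_t)\ge1-\alpha-o(1),\qquad \mathbb P\Big(\frac1q\sum_{t=1}^q|I_t|\le\sqrt{R_n}\,\ell_0\Big)\to1 .$$

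Asking only for average coverage makes the lower bounds stronger. Our own intervals cover each entry. We begin with the screening step.

**Proposition 1.** Assume Conditions 1–3 and $\eta\le\kappa^2/(64L)$. Put $k=s+s^*$ and $\bar\rho=\binom pk^{2/(m-k)}$. Let $\mathbf G_0$ and $\mathbf G_1$ be the fits on $\hat S_k$ from blocks 0 and 1.

*Part a:* W.h.p. $\hat S_k$ exists and
$$\sigma^{-1}\operatorname{Err}(\mathbf G_0)^{1/2}\le(1+C\eta)\sqrt{\frac{qm}{m-k}}+C_\eta\sqrt{\bar\rho\log(e\bar\rho)} .$$

*Part b:* If $q$ and $\bar\rho$ are bounded, then $\sigma^{-2}\operatorname{Err}(\mathbf G_1)\le q-1+\bar\rho+o_P(1)$.

Proposition 1 takes the place of a sure screening property. The set $\hat S_k$ may miss many active predictors, but the second term in Part a does not grow with $q$. The next theorem converts prediction error into interval length.

**Theorem 1.** Assume Conditions 1 and 2, with $\mathbf B$ arbitrary. The following hold for both versions of the procedure.

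*Part a:* $\min_{t\le q}\mathbb P(b_{j,t}\in CI_t)\ge1-\alpha-o(1)$.

*Part b:* With the minimum taken over the candidates,
$$\frac1q\sum_{t=1}^q|CI_t|^2=(1+o_P(1))\,\frac{4c_\alpha^2\theta_{j,j}}{n-N}\cdot\frac{\min_{\mathbf G}\operatorname{Err}(\mathbf G)}{q}.$$

Our main result is as follows.

**Theorem 2.** Assume Conditions 1–3 and fix $\epsilon\in(0,1)$.

*Part a:* If $\eta\le\eta_0(\epsilon,L,\kappa)$, the intervals (4) based on (2) satisfy w.h.p.
$$\frac1q\sum_{t=1}^q|CI_t|^2\le(1+\epsilon)\Big(1+\frac{\rho^{1+\epsilon}-1}{q}\Big)\ell_0^2 .$$
In particular, this inflation is attainable on $\mathcal P_n$.

*Part b:* Every sequence attainable on $\mathcal P_n$ satisfies
$$R_n\ge(1-o(1))\Big(1+\frac{\rho^{1-\epsilon}-1}{q}\Big).$$
This remains true if it is known that $\boldsymbol\Sigma=\mathbf I$ and $\sigma=1$.

We say that *the oracle length is attainable* if every constant greater than one is attainable.

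**Corollary 1.** Assume Conditions 1–3.

(a) Let $q\to\infty$ and fix $\epsilon\in(0,1)$. If $2\log\binom ps\le(1-\epsilon)(n-s)\log q$, the oracle length is attainable. If $2\log\binom ps\ge(1+\epsilon)(n-s)\log q$, every attainable $R_n$ tends to infinity.

(b) Let $p=n^{a+o(1)}$, $q=n^{b+o(1)}$ and $s/n\to\delta$, with $a>1$ and $b>0$. Put $\delta^*=b/(b+2a-2)$. If $\delta<\delta^*$, the oracle length is attainable. If $\delta>\delta^*$, the optimal inflation is $n^{2\delta(a-1)/(1-\delta)-b+o(1)}$.

(c) Let $q$ be fixed and $s\log(p/s)/n\to h\in[0,\infty)$. The infimum of the attainable constants is $1+(e^{2h}-1)/q$.

Part (c) covers the fixed-$q$ setting of Ref. [10]. There, once $s\log(p/s)$ is of order $n$, efficient inference requires outside information or further assumptions on $\mathbf B$.

A diverging inflation in parts (a) and (b) comes from matrices whose signal-to-noise ratio per task diverges. This must be so, since otherwise the zero candidate already gives length $O(n^{-1/2})$. Apart from row $j$, these hard matrices have rank one. Far fewer tasks suffice when no task direction dominates. To state this, let
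$$\mathcal P_n(K_1,K_2)=\{(\mathbf B,\boldsymbol\Sigma,\sigma)\in\mathcal P_n:\ \|\mathbf B\|^2\le K_1q\sigma^2,\ \|\mathbf B\|_{\rm op}^2\le K_2\sigma^2\}.$$

**Theorem 3.** Assume Conditions 1–3, let $s=o(n)$, and let $K_1$ be a constant.

*Part a:* Suppose that $(1+K_2)s\log(p/s)=o(nq)$, where $K_2$ may depend on $n$. Then the oracle length is attainable on $\mathcal P_n(K_1,K_2)$ by the forward version, on taking $\eta$ small.

*Part b:* Suppose that $K_2\in(0,K_1]$ is constant, $q<s$, and $\liminf s\log(p/s)/(nq)>0$. Then every sequence attainable on $\mathcal P_n(K_1,K_2)$ has $\liminf R_n>1$.

## 4 Conclusions

Under Conditions 1–3, the limit of efficient multi-task inference is set by comparing $q$ with $\rho$. It can lie far beyond $s=n/\log p$, and it reaches a fixed fraction of $n$ when $p$ and $q$ grow polynomially. With a bounded spectral norm and $q<s=o(n)$, the relevant comparison is between $q$ and $\log\rho$.

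The results are asymptotic, and we report no numerical study. The general upper bound uses exhaustive search, and we do not know whether a polynomial-time method can match it. The proofs rely on Gaussian rotation invariance and on uncorrelated errors. Other designs, correlated errors and the behaviour inside the window $q=\rho^{1+o(1)}\to\infty$ remain open.

## Appendix

### A.1 Preliminaries

We argue along an arbitrary sequence of parameters, which gives uniformity, and we pass to subsequences freely. Let $\mathbf Z$ be an $a\times b$ standard Gaussian matrix. We use the following known facts [20–22].

**(F1)** If $a\ge b$, all singular values of $\mathbf Z$ lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$.

**(F2)** A $K$-Lipschitz function of $\mathbf Z$ has variance at most $K^2$. It lies within $K\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$. Hence, for fixed $\mathbf A$ and $\mathbf V\succeq0$, with the same probability,
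$$\Big|\|\mathbf A\mathbf Z\mathbf V^{1/2}\|-\|\mathbf A\|\sqrt{\operatorname{tr}\mathbf V}\Big|\le\|\mathbf A\|_{\rm op}\|\mathbf V\|_{\rm op}^{1/2}(1+\sqrt{2u}).\tag{5}$$

**(F3)** $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$. If $a\ge b+2$, then $\mathbb E\operatorname{tr}(\mathbf Z^\top\mathbf Z)^{-1}=b/(a-b-1)$.

**(F4)** Let $w(\mathcal A)=\mathbb E\sup_{\mathbf v\in\mathcal A}\mathbf g^\top\mathbf v$, with $\mathbf g$ standard Gaussian. For a set $\mathcal A$ of unit vectors, $\inf_{\mathcal A}\|\mathbf Z\mathbf v\|\ge\sqrt{a-1}-w(\mathcal A)-u$ with probability at least $1-e^{-u^2/2}$.

**(F5)** Let $\mathbf P$ be a fixed orthogonal projection of rank $a-k\ge b$, with $k\ge1$. Then $\det(\mathbf Z^\top\mathbf P\mathbf Z)/\det(\mathbf Z^\top\mathbf Z)$ is distributed as a product of independent $\mathrm{Beta}((a-k-i+1)/2,k/2)$ variables, $i=1,\dots,b$.

Let $\boldsymbol\gamma$ be the population coefficient of predictor $j$ on the others, and put $\mathbf h=\boldsymbol\gamma-\hat{\boldsymbol\gamma}$. The vector $\boldsymbol\gamma$ is $s^*$-sparse. The standard lasso bound for Gaussian designs [20, Chapter 7] gives w.h.p.
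$$\|\mathbf h\|_1\le Cs^*\sqrt{\log p/N}=o(1),\tag{6}$$
because keeping the $s^*$ largest entries at most doubles the $\ell_1$ error. In all upper bounds we condition on a value of $\hat{\boldsymbol\gamma}$ satisfying (6).

**Lemma 1.** Given $\mathbf z$, the projected rows are i.i.d. from a Gaussian regression with coefficient $\boldsymbol\Pi$ and noise covariance $\sigma^2\mathbf I$. The design covariance $\boldsymbol\Omega$ does not depend on $\mathbf z$, and its eigenvalues lie in $[1/(2L),L]$. Moreover, $\|\mathbf z\|^2=(1+o_P(1))(n-N)/\theta_{j,j}$ and
$$\hat{\mathbf b}^j-\mathbf b^j=\theta_{j,j}\mathbf h^\top\boldsymbol\Omega(\boldsymbol\Pi-\hat{\boldsymbol\Pi})+\frac{\mathbf w_*^\top(\boldsymbol\Pi-\hat{\boldsymbol\Pi})+\mathbf e_*^\top}{\|\mathbf z\|}.\tag{7}$$
Here $\mathbf w_*\sim N(\mathbf 0,\boldsymbol\Omega)$ and $\mathbf e_*\sim N(\mathbf 0,\sigma^2\mathbf I)$ are independent of each other, of $\mathbf z$ and of the projected rows.

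*Proof.* Let $\bar{\boldsymbol\Sigma}$ be the covariance of a row of $\mathbf X_{-j}$. An entry of $\mathbf z$ has variance $\nu=\theta_{j,j}^{-1}+\mathbf h^\top\bar{\boldsymbol\Sigma}\mathbf h$, which gives the claim about $\|\mathbf z\|$. Its covariance with the corresponding row of $\mathbf X_{-j}$ is $\bar{\boldsymbol\Sigma}\mathbf h$. Thus $\mathbf X_{-j}=\mathbf z\boldsymbol\mu^\top+\mathbf W^\circ$, where $\boldsymbol\mu=\bar{\boldsymbol\Sigma}\mathbf h/\nu$ and $\mathbf W^\circ$ is independent of $\mathbf z$, with row covariance
$$\boldsymbol\Omega=\bar{\boldsymbol\Sigma}-\nu\boldsymbol\mu\boldsymbol\mu^\top=(\bar{\boldsymbol\Sigma}^{-1}+\theta_{j,j}\mathbf h\mathbf h^\top)^{-1}.$$
This gives the eigenvalue bounds and $\boldsymbol\mu=\theta_{j,j}\boldsymbol\Omega\mathbf h$. Finally, $\mathbf Y=\mathbf z\mathbf b^j+\mathbf X_{-j}\boldsymbol\Pi+\mathbf E$. Multiplying $(\mathbf W^\circ,\mathbf E)$ by the orthogonal matrix $(\mathbf Q,\mathbf z/\|\mathbf z\|)^\top$ preserves its law. Call the last row of the product $(\mathbf w_*^\top,\mathbf e_*^\top)$ and substitute in (4). ∎

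### A.2 Proof of Proposition 1

Take $\sigma=1$ and write block 0 as $\mathbf Y=\mathbf W\boldsymbol\Pi+\mathbf E$. Fix a set $S$ of size $k$ containing the nonzero rows of $\boldsymbol\Pi$. We have $p/k\to\infty$, and $k\le(1-\kappa/2)m$ for large $n$.

For a set $T$, let $\boldsymbol\Pi^T$ be the population least squares coefficient supported on $T$, so the rows of $\boldsymbol\Omega(\boldsymbol\Pi-\boldsymbol\Pi^T)$ indexed by $T$ vanish. Put
$$\boldsymbol\Gamma_T=(\boldsymbol\Pi-\boldsymbol\Pi^T)^\top\boldsymbol\Omega(\boldsymbol\Pi-\boldsymbol\Pi^T),\qquad\mathbf V_T=\mathbf I+\boldsymbol\Gamma_T,\qquad\mathbf E_T=\mathbf Y-\mathbf W\boldsymbol\Pi^T.$$
Then $\mathbf E_T$ has i.i.d. $N(\mathbf 0,\mathbf V_T)$ rows and is independent of $\mathbf W_T$. Also $\mathbf P_T^\perp\mathbf Y=\mathbf P_T^\perp\mathbf E_T$. The matrix $\mathbf Z_T=\mathbf W_T\boldsymbol\Omega_{TT}^{-1/2}$ is standard Gaussian, and the least squares fit on $T$ has
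$$\operatorname{Err}=\operatorname{tr}\mathbf V_T+\|\mathbf Z_T^+\mathbf E_T\|^2,\tag{8}$$
where $+$ denotes the pseudoinverse. The same identity holds on block 1. By (F3), if $T$ is chosen from block 0 and $|T|=o(n)$, then the fit from block 1 has
$$\operatorname{Err}=(1+o_P(1))\operatorname{tr}\mathbf V_T.\tag{9}$$

**Part a.** Put $u_*=\log\binom pk+m$. Then $u_*\le m\log(e\bar\rho)$ and $u_*=o(m^2)$. An event that fails with probability at most $2e^{-u_*}$ for each $T$ of size $k$ holds w.h.p. for all such $T$.

*Step 1: the structure of $\mathbf F$.* Let the $d\le k$ columns of $\mathbf J$ be an orthonormal basis of the row space of $\boldsymbol\Pi$, chosen so that $\mathbf J^\top\boldsymbol\Pi^\top\boldsymbol\Omega\boldsymbol\Pi\mathbf J=\operatorname{diag}(a_1,\dots,a_d)$. We claim that w.h.p.
$$\mathbf F=\mathbf W\boldsymbol\Pi\mathbf J\mathbf H+\boldsymbol\Xi,\qquad\|\boldsymbol\Xi\|_{\rm op}\le C\sqrt m,\qquad\mathbf H\mathbf H^\top\succeq\mathbf D^2/4.\tag{10}$$
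Here $\mathbf D$ is a *deterministic* diagonal matrix with $0\le D_{ii}\le1$ and $a_i(1-D_{ii}^2)\le Cq/m$. If $q\le m$, take $\mathbf H=\mathbf J^\top$, $\mathbf D=\mathbf I$ and $\boldsymbol\Xi=\mathbf E$.

If $q>m$, put $\mathbf A=\mathbf Y\mathbf J$. Then $\mathbf Y\mathbf Y^\top=\mathbf A\mathbf A^\top+\mathbf E\mathbf E^\top-\mathbf E\mathbf J\mathbf J^\top\mathbf E^\top$. By (F1), w.h.p.
$$\|\mathbf Y\mathbf Y^\top-(\mathbf A\mathbf A^\top+q\mathbf I)\|_{\rm op}\le C\sqrt{mq}.$$
For $\mathbf U\succeq0$ and $\mathbf V\succeq q\mathbf I$, we have $\|\mathbf U^{1/2}-\mathbf V^{1/2}\|_{\rm op}\le\|\mathbf U-\mathbf V\|_{\rm op}/\sqrt q$. Indeed, a unit eigenvector $\mathbf v$ of $\mathbf U^{1/2}-\mathbf V^{1/2}$ with eigenvalue $x$ satisfies $\mathbf v^\top(\mathbf U-\mathbf V)\mathbf v=x\,\mathbf v^\top(\mathbf U^{1/2}+\mathbf V^{1/2})\mathbf v$.

Thus $(\mathbf Y\mathbf Y^\top)^{1/2}$ is within $C\sqrt m$ of $(\mathbf A\mathbf A^\top+q\mathbf I)^{1/2}$ in spectral norm. Since $d<m$, the latter has smallest eigenvalue $\sqrt q$, so $|d_{\min}-\sqrt q|\le C\sqrt m$. Therefore $\mathbf F$ is within $C\sqrt m$ of
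$$(\mathbf A\mathbf A^\top+q\mathbf I)^{1/2}-\sqrt q\,\mathbf I=\mathbf A\mathbf H,\qquad\mathbf H=g(\mathbf A^\top\mathbf A)\mathbf A^\top,\qquad g(x)=\frac1{\sqrt{x+q}+\sqrt q}.$$
We have $x/\{4(x+q)\}\le xg(x)^2\le1$. The upper bound gives $\|\mathbf E\mathbf J\mathbf H\|_{\rm op}\le\|\mathbf E\mathbf J\|_{\rm op}\le C\sqrt m$. By (F1), $\mathbf A^\top\mathbf A\succeq cm\operatorname{diag}(a_i)$ w.h.p. The function $x/(x+q)$ is operator monotone, so (10) holds with $D_{ii}^2=cma_i/(cma_i+q)$.

*Step 2: the largest omitted direction.* By (F1) and the bound on $\eta$, the set $S$ is feasible in (2) w.h.p. We have $\|\mathbf P_S^\perp\mathbf Y\|^2\sim\chi^2_{(m-k)q}$, and $\|\mathbf P_S^\perp\mathbf F\|_{\rm op}^2\le Cm$ by (10). Comparing $\hat S=\hat S_k$ with $S$, and using (10) again, gives
$$\|\mathbf P_{\hat S}^\perp\mathbf Y\|^2\le(1+C\eta)(m-k)q,\qquad\|\mathbf P_{\hat S}^\perp\mathbf W\boldsymbol\Pi\mathbf J\mathbf D\|_{\rm op}^2\le C_\eta m.\tag{11}$$
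For fixed $T$, let $\mu_T$ and $\mathbf v$ be the top eigenvalue and a corresponding unit eigenvector of $\mathbf D\mathbf J^\top\boldsymbol\Gamma_T\mathbf J\mathbf D$. Then $\|\mathbf P_T^\perp\mathbf W\boldsymbol\Pi\mathbf J\mathbf D\mathbf v\|^2\sim\mu_T\chi^2_{m-k}$. Apply (F3) with $x=e^{-1-2u_*/(m-k)}\ge c/\bar\rho$. Together with (11), this gives $\mu_{\hat S}\le C_\eta\bar\rho$ w.h.p.

The matrix $\mathbf K=\boldsymbol\Omega^{1/2}(\boldsymbol\Pi-\boldsymbol\Pi^T)\mathbf J$ is an orthogonal projection of $\boldsymbol\Omega^{1/2}\boldsymbol\Pi\mathbf J$, and $\|\boldsymbol\Gamma_T\|_{\rm op}=\|\mathbf K\mathbf K^\top\|_{\rm op}$. Splitting $\mathbf K\mathbf K^\top=\mathbf K\mathbf D^2\mathbf K^\top+\mathbf K(\mathbf I-\mathbf D^2)\mathbf K^\top$ shows that $\|\boldsymbol\Gamma_T\|_{\rm op}\le\mu_T+Cq/m$. Hence
$$\omega^2:=\|\mathbf V_{\hat S}\|_{\rm op}\,u_*/m\le C_\eta\bar\rho\log(e\bar\rho)+o(q).\tag{12}$$
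If $d=0$, then $\mathbf V_{\hat S}=\mathbf I$ and (12) is immediate.

*Step 3: the total error.* Apply (5) conditionally on $\mathbf W_T$, with $\mathbf A=\mathbf P_T^\perp$ and $u=u_*$. By (11), w.h.p.
$$\sqrt{\operatorname{tr}\mathbf V_{\hat S}}\le(1+C\eta)\sqrt q+C\omega.\tag{13}$$
For feasible $T$, all singular values $d_i$ of $\mathbf Z_T$ are at least $d_0=\sqrt{\eta m/L}$. So $\|\mathbf Z_T^+\|^2=\psi(\mathbf Z_T)$, where $\psi=\sum_i\max(d_i,d_0)^{-2}$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\psi$ has Lipschitz constant at most $2\sqrt k/d_0^3\le C_\eta/m$. Its mean is at most $k/(m-k-1)$.

Since $u_*=o(m^2)$, (F2) gives $\|\mathbf Z_{\hat S}^+\|^2\le k/(m-k)+o(1)$ w.h.p. Also $\|\mathbf Z_{\hat S}^+\|_{\rm op}\le1/d_0$. Applying (5) with $\mathbf A=\mathbf Z_T^+$, and then (8), we obtain
$$\operatorname{Err}(\mathbf G_0)^{1/2}\le\Big\{\frac m{m-k}+o(1)\Big\}^{1/2}\sqrt{\operatorname{tr}\mathbf V_{\hat S}}+C_\eta\omega.$$
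Now (12) and (13) prove Part a.

**Part b.** The exact constant rests on the next lemma. It says that the population residuals of all submodels have a complexity that does not depend on $p$. Below, $\mathbf v_U$ is $\mathbf v$ with its entries outside $U$ set to zero.

**Lemma 2.** Let $\mathcal C$ consist of all $\boldsymbol\delta$ with $\|\boldsymbol\delta\|\le1$ for which there is $U\subset S^c$, $|U|\le k$, such that $\boldsymbol\delta$ is supported on $S\cup U$ and $(\boldsymbol\Omega\boldsymbol\delta)_U=\mathbf 0$. Then $w(\mathcal C)\le C\sqrt k$.

*Proof.* Fix $0<x\le1/(4L^2)$ and an $x$-net of the unit ball of $\mathbb R^S$ with at most $(3/x)^k$ points. Given $\boldsymbol\delta$ and $U$, let $\mathbf v_0$ be a net point closest to $\boldsymbol\delta_S$. Let $\boldsymbol\delta'$ be supported on $S\cup U$, with $\boldsymbol\delta'_S=\mathbf v_0$ and $(\boldsymbol\Omega\boldsymbol\delta')_U=\mathbf 0$. In both $\boldsymbol\delta$ and $\boldsymbol\delta'$, the $U$-part is $-\boldsymbol\Omega_{UU}^{-1}\boldsymbol\Omega_{US}$ times the $S$-part. Hence $\|\boldsymbol\delta'-\boldsymbol\delta\|\le Cx$.

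Define
$$\mathbf v_{i+1}=\mathbf v_i-L^{-1}(\boldsymbol\Omega\mathbf v_i)_{U\cap A_i},$$
where $A_i$ indexes the $\lceil k/x^2\rceil$ entries of $\boldsymbol\Omega\mathbf v_i$ of largest magnitude, or all entries if there are fewer. The other entries are at most $xL\|\mathbf v_i\|/\sqrt k$ in magnitude. Since $\mathbf v_i-\boldsymbol\delta'$ is supported on $U$,
$$\|\mathbf v_{i+1}-\boldsymbol\delta'\|\le\|\mathbf I-\boldsymbol\Omega_{UU}/L\|_{\rm op}\|\mathbf v_i-\boldsymbol\delta'\|+x\|\mathbf v_i\|\le\Big(1-\frac1{4L^2}\Big)\|\mathbf v_i-\boldsymbol\delta'\|+Cx.$$
After $C\log(1/x)$ steps, $\mathbf v_i$ is within $Cx$ of $\boldsymbol\delta$. Given $\mathbf v_i$, there are at most $(2e/x^2)^k$ possible sets $U\cap A_i$. So $\mathcal C$ is covered by $\exp\{Ck\log^2(1/x)\}$ balls of radius $Cx$. Dudley's entropy integral [20] finishes the proof. ∎

Now let $q$ and $\bar\rho$ be bounded. Then $k\log(p/k)=O(m)$, so $k=o(m)$, and $\mathbf F=\mathbf Y$. The criterion (2) equals $(1+\eta+o_P(1))mq$ at $S$. At every $T$ it is at least $(1+\eta)\|\mathbf P_T^\perp\mathbf Y\|^2$. The inequality between arithmetic and geometric means therefore gives
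$$\det(\mathbf E_{\hat S}^\top\mathbf P_{\hat S}^\perp\mathbf E_{\hat S}/m)\le1+o_P(1).\tag{14}$$
Let $\mathbf u^\top\mathbf V_T\mathbf u=1$ and put $\boldsymbol\delta=(\boldsymbol\Pi-\boldsymbol\Pi^T)\mathbf u$. Then $\boldsymbol\delta\in\sqrt{2L}\,\mathcal C$, with $U=T\setminus S$. The vector $\mathbf E_T\mathbf u$ is the standard Gaussian matrix $(\mathbf W\boldsymbol\Omega^{-1/2},\mathbf E)$ applied to the unit vector $(\boldsymbol\Omega^{1/2}\boldsymbol\delta,\mathbf u)$. By Lemma 2 and the Sudakov–Fernique inequality, these unit vectors form a set of width at most $C\sqrt k+\sqrt q=o(\sqrt m)$. By (F4), simultaneously for all $T$,
$$\mathbf E_T^\top\mathbf E_T\succeq(1-o_P(1))\,m\mathbf V_T.\tag{15}$$
Let $\Lambda_T=\det(\mathbf E_T^\top\mathbf P_T^\perp\mathbf E_T)/\det(\mathbf E_T^\top\mathbf E_T)$ and $r=(m-k-q-1)/2$. By (F5) and monotonicity of the beta function $\mathrm B$,
$$\mathbb E\Lambda_T^{-r}\le\Big\{\frac{\mathrm B(1,1/2)}{\mathrm B(m,k)}\Big\}^q\le\Big\{2k\binom{m+k}k\Big\}^q=e^{o(m)}.$$
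Markov's inequality and a union bound give $\min_T\Lambda_T\ge(1-o_P(1))/\bar\rho$. With (14) and (15), this yields $\det\mathbf V_{\hat S}\le\bar\rho+o_P(1)$. Since $\mathbf V_{\hat S}\succeq\mathbf I$, we have $\operatorname{tr}\mathbf V_{\hat S}\le q-1+\det\mathbf V_{\hat S}$. Part b follows from (9). ∎

### A.3 Proof of Theorem 1

There are at most $2n$ candidates, and they are independent of block 2. Apply (5) with $u=2\log n$ and use $\|\mathbf V\|_{\rm op}\le\operatorname{tr}\mathbf V$. Simultaneously for all candidates, the residual sum of squares on block 2 is $(1+o_P(1))N\operatorname{Err}(\mathbf G)$. With Lemma 1, this proves Part b.

Fix a task $t$. Put $\boldsymbol\delta=(\boldsymbol\Pi-\tilde{\boldsymbol\Pi})_t$ and $\tau^2=\sigma^2+\boldsymbol\delta^\top\boldsymbol\Omega\boldsymbol\delta$. The same argument gives $\hat\tau_t/\tau\to1$ in probability. Condition on blocks 0–2 and write $\hat{\mathbf u}=\hat{\mathbf u}_t$. We shall show that
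$$\sigma^2+\|\boldsymbol\Omega^{1/2}(\boldsymbol\delta-\hat{\mathbf u})\|^2\le(1+o_P(1))\tau^2,\qquad\mathbf h^\top\boldsymbol\Omega(\boldsymbol\delta-\hat{\mathbf u})=O_P(\tau\lambda\|\mathbf h\|_1).\tag{16}$$
By (6), $\sqrt n\lambda\|\mathbf h\|_1\le C_\eta(s^*\log p/\sqrt n)^{1/2}\to0$. So (16) makes the first term of (7) equal to $o_P(\hat\tau_t/\|\mathbf z\|)$. The second term is conditionally centred normal, with variance at most $(1+o_P(1))\hat\tau_t^2/\|\mathbf z\|^2$. This gives Part a.

*Variance.* Write $\mathbf W=\mathbf W_3$ and let $\mathbf y=\mathbf W\boldsymbol\delta+\mathbf e$ be the response in (3). Let $f$ be the objective and $\hat{\mathbf r}=\mathbf y-\mathbf W\hat{\mathbf u}$. Put $k=\lceil4L/\lambda^2\rceil$, so that $k\log p=o(N)$. By (F1) and a union bound, w.h.p. every linear combination of $\mathbf y$ and $k$ columns of $\mathbf W$ has squared norm $(1+o(1))N$ times its population variance.

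We have $\|\hat{\mathbf r}\|\le\|\mathbf y\|$. If the support of $\hat{\mathbf u}$ contained a set $A$ of size $k$, the optimality conditions would give
$$kN^2\lambda^2\hat\tau_t^2=\|\mathbf W_A^\top\hat{\mathbf r}\|^2\le(1+o(1))LN^2\tau^2,$$
which is impossible. So $\hat{\mathbf u}$ has fewer than $k$ nonzero entries, and the first part of (16) follows from $\|\hat{\mathbf r}\|\le\|\mathbf y\|$.

*Bias.* The claim is homogeneous in $\mathbf h$, so assume $\mathbf h^\top\boldsymbol\Omega\mathbf h=1$. Then $\mathbf g=\mathbf W\mathbf h$ is standard Gaussian and independent of $(\mathbf W',\mathbf e)$, where $\mathbf W'=\mathbf W-\mathbf g\mathbf h^\top\boldsymbol\Omega$. Write
$$\mathbf y-\mathbf W\mathbf u=\mathbf r(\mathbf u)+a(\mathbf u)\mathbf g,\qquad\mathbf r(\mathbf u)=\mathbf W'(\boldsymbol\delta-\mathbf u)+\mathbf e,\qquad a(\mathbf u)=\mathbf h^\top\boldsymbol\Omega(\boldsymbol\delta-\mathbf u).$$
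Put $\hat a=a(\hat{\mathbf u})$ and $b=\lambda\hat\tau_t\|\mathbf h\|_1$. The optimality conditions give $|\mathbf g^\top\hat{\mathbf r}|\le Nb$.

Let $\mathbf u_0$ minimize $f$ on the hyperplane $\{a=0\}$. There $f$ does not involve $\mathbf g$, so $\mathbf r_0=\mathbf r(\mathbf u_0)$ is a function of $(\mathbf W',\mathbf e)$. The point $\mathbf u_1=\hat{\mathbf u}+\hat a\mathbf h$ lies on the hyperplane, and $\mathbf r(\mathbf u_1)=\mathbf r(\hat{\mathbf u})$ because $\mathbf W'\mathbf h=\mathbf 0$. By convexity,
$$\frac{\|\mathbf r(\hat{\mathbf u})-\mathbf r_0\|^2}{2N}\le f(\mathbf u_1)-f(\mathbf u_0)\le f(\mathbf u_1)-f(\hat{\mathbf u})\le\frac{\hat a^2\|\mathbf g\|^2}{2N}+2b|\hat a|.$$
Thus w.h.p. $\|\mathbf r(\hat{\mathbf u})-\mathbf r_0\|\le C\sqrt N(|\hat a|+b)$ and $\|\mathbf r_0\|\le C\sqrt N(\tau+|\hat a|+b)$.

The vector $\mathbf r(\hat{\mathbf u})-\mathbf r_0$ lies in the span of $\mathbf W'\mathbf u_0$ and $k$ columns of $\mathbf W'$. There are at most $p^k$ such spans, all independent of $\mathbf g$. W.h.p. the projection of $\mathbf g$ on each of them has norm at most $C\sqrt{k\log p}=o(\sqrt N)$. Also $\mathbf g^\top\mathbf r_0=O_P(\|\mathbf r_0\|)$. Therefore
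$$\|\mathbf g\|^2|\hat a|=|\mathbf g^\top\hat{\mathbf r}-\mathbf g^\top\mathbf r(\hat{\mathbf u})|\le Nb+o_P(N)(|\hat a|+b)+O_P(\tau\sqrt N).$$
Hence $\hat a=O_P(b+\tau/\sqrt N)$. Since $\|\mathbf h\|_1\ge L^{-1/2}$ and $\lambda\sqrt N\to\infty$, this is the second part of (16). ∎

### A.4 Proof of Theorem 2

**Part a.** We have $\log\binom pk\le\log\binom ps+s^*\log p$, $s^*\log p=o(n)$ and $n-s\ge\kappa n$. Consequently,
$$\log\bar\rho\le(1+C\eta)\log\rho+o(1),\qquad\frac m{(m-k)(n-N)}\le\frac{1+C\eta}{n-s}.$$
If $q+\rho$ is bounded, combine Theorem 1b with Proposition 1b. If $q+\rho\to\infty$ and $\eta$ is small, then
$$\bar\rho\log(e\bar\rho)=O(\rho^{1+\epsilon/2})=o(q-1+\rho^{1+\epsilon}),$$
and we use Proposition 1a instead. Attainability follows from Theorem 1a and the Cauchy–Schwarz inequality.

**Part b.** Return to all $n$ observations, and take $\boldsymbol\Sigma=\mathbf I$ and $\sigma=1$. Replace the intervals by points whenever their average length exceeds $\ell=\sqrt{R_n}\,\ell_0$. This changes the coverage by $o(1)$.

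**Lemma 3.** Consider a prior that gives the class probability $1-o(1)$. Suppose that $b_{j,t}=(w_t-\zeta_t)/\chi$ for every $t$, where $w_t$ and $\chi>0$ are functions of the data. Suppose also that $\chi^2/n_1\to1$ in probability and that, for every $t$,
$$\mathrm{KL}\big(P_{\zeta_t,\rm data}\,\|\,N(0,v)\otimes P_{\rm data}\big)\le\iota,$$
where $n_1$, $v$ and $\iota$ are deterministic. If $\iota\to0$, then $R_n\ge(1-o(1))v(n-s)/n_1$. If $\iota$ is bounded, then $v(n-s)/n_1=O(R_n)$.

*Proof.* Draw $t$ uniformly and let $A$ be the event $\zeta_t\in w_t-\chi I_t$. Under the true law, $P(A)\ge1-\alpha-o(1)$. Under the product law $P'$, concavity of $\Phi$ on $[0,\infty)$ gives
$$P'(A)\le2\Phi\big(\ell\sqrt{n_1/v}/2\big)-1+o(1).$$
The first claim follows from Pinsker's inequality. The second follows from $P(A)\log\{1/P'(A)\}\le\iota+\log2$. ∎

*Step 1: the oracle term.* Fix $S\ni j$ of size $s$, and give the entries in these rows independent $N(0,1)$ priors. The posterior of $b_{j,t}$ is normal with variance
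$$\{(\mathbf X_S^\top\mathbf X_S+\mathbf I)^{-1}\}_{jj}=(1+o_P(1))/(n-s).$$
Here we used (F1) and $1/\{(\mathbf X_S^\top\mathbf X_S)^{-1}\}_{jj}\sim\chi^2_{n-s+1}$. Lemma 3 with $\iota=0$, $v=1$ and $n_1=n-s$ gives $R_n\ge1-o(1)$. This settles the case $\rho\to1$.

Otherwise we may assume that $\log\rho$ is bounded away from zero. Then $s\to\infty$, because $\log p=o(n)$. Form $s_0=s-1$ disjoint groups of $M=\lfloor(p-1)/s_0\rfloor$ predictors, not using $j$. We have $M\to\infty$ and $s_0\log M=(1+o(1))\log\binom ps$.

*Step 2: reduction to prediction.* Let $\boldsymbol\beta$ be random, with one nonzero entry in each group at an independent uniform position. Set $\mathbf B_{-j}=\boldsymbol\beta\mathbf u^\top$ with $\mathbf u=q^{-1/2}(1,\dots,1)^\top$. Independently, let $\mathbf b^j\sim N(\mathbf 0,\nu\mathbf I)$.

Rotate the observations so that $\mathbf x_j$ becomes $(0,\dots,0,\|\mathbf x_j\|)^\top$. The rotated $\mathbf X_{-j}$ and $\mathbf E$ are standard Gaussian and independent of $\mathbf x_j$. Let $\mathbf a_i$ be the rows of the rotated $\mathbf X_{-j}$. The $i$th rotated row of $\mathbf X_{-j}\mathbf B_{-j}+\mathbf E$ is
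$$\boldsymbol\zeta_i=y_i\mathbf u+\boldsymbol\xi_i,\qquad y_i=\mathbf a_i^\top\boldsymbol\beta+\varepsilon_i,$$
where $\varepsilon_i\sim N(0,1)$ and $\boldsymbol\xi_i\sim N(\mathbf 0,\mathbf I-\mathbf u\mathbf u^\top)$ are independent noises. The data consist of $\mathbf x_j$, all the $\mathbf a_i$, the rows $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{n-1}$, and $\mathbf w=\|\mathbf x_j\|(\mathbf b^j)^\top+\boldsymbol\zeta_n$.

Fix a small $\eta>0$ and extend the sample $(\mathbf a_i,y_i)$ to size $n'=\lceil(1+\eta)n\rceil$. Write it as $(\mathbf A,\mathbf y)$. For $\tau\ge1$, put
$$D=\mathrm{KL}\big(P_{\mathbf A,\mathbf y}\,\|\,P_{\mathbf A}\otimes N(\mathbf 0,\tau^2\mathbf I)\big),\qquad d_i=\mathrm{KL}\big(P_{y_i,\mathcal F_i}\,\|\,N(0,\tau^2)\otimes P_{\mathcal F_i}\big),$$
where $\mathcal F_i=(\mathbf a_1,\dots,\mathbf a_i,y_1,\dots,y_{i-1})$. The chain rule gives $D=\sum_{i\le n'}d_i$. Discarding the first observation shows that $d_i\le d_{i+1}$. Hence $d_n\le D/(\eta n)$.

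Take $\zeta_t=(\boldsymbol\zeta_n)_t$ and $v=1+(\tau^2-1)/q$. If $\mathbf w$ is left out of the data, the divergence in Lemma 3 is at most $d_n$, by data processing. Including $\mathbf w$ adds its conditional mutual information with $\zeta_t$. Comparing the law of $\mathbf w$ with $N(\mathbf 0,\nu\|\mathbf x_j\|^2\mathbf I)$ bounds this information by
$$\mathbb E\frac{\|\boldsymbol\zeta_n\|^2}{2\nu\|\mathbf x_j\|^2}=\frac{\mathbb E\|\boldsymbol\zeta_n\|^2}{2\nu(n-2)}.\tag{17}$$
This tends to zero for $\nu=\mathbb E\|\boldsymbol\zeta_n\|^2$. So Lemma 3 applies with $n_1=n$ and $\iota=D/(\eta n)+o(1)$.

*Step 3: bounded $\rho$.* We use the following lemma.

**Lemma 4.** Use $g$ groups and let $1<\tau^2\le M^{2g/n'}$. Put $\tau_l=\tau^{l/g}$, and give the nonzero entry in group $l$ the value $c_l=(\tau_l^2-\tau_{l-1}^2)^{1/2}$. Then $\|\boldsymbol\beta\|^2=\tau^2-1$ and $D\le g(\log2+\sqrt{2\log M})$.

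*Proof.* The norm telescopes, so $\mathbf y\sim N(\mathbf 0,\tau^2\mathbf I)$ and $D$ is the mutual information $I(\mathbf A;\mathbf y)$. Let $\mathbf A^{(l)}$ hold the columns of group $l$, and let $\mathbf x^{(l)}$ be the selected one. Put $\mathbf y^{(l)}=\boldsymbol\varepsilon+\sum_{i\le l}c_i\mathbf x^{(i)}$. By the chain rule, and by revealing the selections in later groups,
$$I(\mathbf A;\mathbf y)=\sum_lI(\mathbf A^{(l)};\mathbf y\mid\mathbf A^{(l+1)},\dots,\mathbf A^{(g)})\le\sum_lI(\mathbf A^{(l)};\mathbf y^{(l)}).$$
The vector $\mathbf y^{(l-1)}$ is $N(\mathbf 0,\tau_{l-1}^2\mathbf I)$ and independent of group $l$. Let $\phi_\tau$ be the $N(\mathbf 0,\tau^2\mathbf I)$ density, and put
$$\psi(\mathbf x)=\log\{\phi_{\tau_{l-1}}(\mathbf y^{(l)}-c_l\mathbf x)/\phi_{\tau_l}(\mathbf y^{(l)})\}.$$
Then $I(\mathbf A^{(l)};\mathbf y^{(l)})=\mathbb E\log\{M^{-1}\sum_{\mathbf x}e^{\psi(\mathbf x)}\}$, where the sum runs over the columns of group $l$. Given $(\mathbf x^{(l)},\mathbf y^{(l)})$, each unselected term has mean one. With $\psi_*=\psi(\mathbf x^{(l)})$, Jensen's inequality gives
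$$I(\mathbf A^{(l)};\mathbf y^{(l)})\le\mathbb E\log(1+e^{\psi_*}/M)\le\log2+\mathbb E(\psi_*-\log M)_+.$$
Direct calculation gives
$$\mathbb E\psi_*=n'\log(\tau_l/\tau_{l-1})\le\log M,\qquad\operatorname{Var}\psi_*=n'(1-\tau_{l-1}^2/\tau_l^2)\le2\log M.$$
The lemma follows. ∎

If $\rho$ is bounded, then $s_0\log M=O(n)$ and $s=o(n)$. Take $g=s_0$ and $\tau^2=M^{2s_0/n'}$. Then $D=o(n)$, and $\tau^2\ge\rho^{1-\epsilon}$ for small $\eta$ and large $n$. The first claim of Lemma 3 gives the result.

*Step 4: $\rho\to\infty$.* Put $s'=\lceil(1-\eta)s_0\rceil$ and $\tau=M^{s'/(n'-s')}$. For small $\eta$ and large $n$, we have $\tau^2\ge\rho^{1-\epsilon/2}$. Give the nonzero entries the values $\tau U_l/\sqrt{s_0}$, with $U_l$ i.i.d. uniform on $[1,2]$. Then $\mathbb Ey_i^2\le5\tau^2$.

Let $\boldsymbol\beta'$ be an independent copy of $\boldsymbol\beta$ and put $\Delta=\|\boldsymbol\beta-\boldsymbol\beta'\|/\tau$. Let $f$ be the density of $\mathbf y$ given $\mathbf A$. By Jensen's inequality and two Gaussian integrations,
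$$\mathbb E\log f(\mathbf y)\le\log\mathbb E\!\int f^2=\log\mathbb E\,\phi_{\sqrt2}(\mathbf A(\boldsymbol\beta-\boldsymbol\beta'))=\log\mathbb E\{2\pi(2+\tau^2\Delta^2)\}^{-n'/2}.$$
Subtracting $\mathbb E\log\phi_\tau(\mathbf y)$ gives
$$D\le\tfrac52n'+\log\mathbb E\max(\Delta,1/\tau)^{-n'}.$$
Each group in which the two positions differ adds at least $2/s_0$ to $\Delta^2$. Thus $\Delta\le r\le\sqrt\eta$ forces the positions to agree in some $s'$ groups. On those groups, the vector of differences $U_l-U_l'$ must lie in a ball of radius $r\sqrt{s_0}$ in $\mathbb R^{s'}$. Its density is at most one. Hence, for $r\le\sqrt\eta$,
$$\mathbb P(\Delta\le r)\le2^{s_0}M^{-s'}(2\pi es_0/s')^{s'/2}r^{s'}\le C^n(r/M)^{s'}.$$
By the choice of $\tau$,
$$\mathbb E\max(\Delta,1/\tau)^{-n'}=n'\!\int_{1/\tau}^\infty\! r^{-n'-1}\mathbb P(\Delta\le r)\,dr\le\eta^{-n'/2}+n'C^nM^{-s'}\tau^{n'-s'}=\eta^{-n'/2}+n'C^n.$$
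So $D=O(n)$. Since $v\ge\tau^2/q$, the second claim of Lemma 3 gives $\rho^{1-\epsilon/2}/q=O(R_n)$. Therefore $\rho^{1-\epsilon}/q=o(R_n)$. Together with Step 1, this completes the proof. ∎

### A.5 Proof of Corollary 1

In (a), the two assumptions say that $\rho\le q^{1-\epsilon}$ and $\rho\ge q^{1+\epsilon}$, respectively. For (b) and (c), use $\log\binom ps=(1+o(1))s\log(p/s)$. This gives $\log\rho/\log n\to2\delta(a-1)/(1-\delta)$ in (b), and $\rho\to e^{2h}$ in (c). In each case, apply Theorem 2 with an arbitrarily small value of its $\epsilon$. ∎

### A.6 Proof of Theorem 3

**Part a.** Use the notation of A.2, with $k=s+s^*$. We may assume $K_2\le K_1q$. Since $\|\hat{\boldsymbol\gamma}\|\le C$, we have $\|\boldsymbol\Pi\|^2=O(q)$, and $\|\mathbf V_T\|_{\rm op}\le C(1+K_2)$ for every $T$.

The assumptions give $(1+K_2)k\log(ep/k)=o(nq)$. So we can choose $k'=o(n)$ with $k'/k\to\infty$ such that $u=2k'\log(ep/k)$ satisfies $(1+K_2)u=o(nq)$.

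One of the first $k'$ forward steps reduces the residual sum of squares by at most $\|\mathbf Y\|^2/k'$. Let $T$ be the set just before that step, and put $\mathbf R=\mathbf P_T^\perp\mathbf Y$. Adding a column $\mathbf w_l$ reduces the sum by at least $\|\mathbf w_l^\top\mathbf R\|^2/\|\mathbf w_l\|^2$. Summing over $l\in S$ and applying (F1) to $\mathbf W_S$, we obtain w.h.p.
$$\|\mathbf P_S\mathbf R\|^2\le C\|\mathbf W_S^\top\mathbf R\|^2/m\le C(k/k')\|\mathbf Y\|^2=o(mq).$$
Also $\|\mathbf R\|^2=\langle\mathbf R,\mathbf Y\rangle\le\|\mathbf P_S\mathbf R\|\|\mathbf W\boldsymbol\Pi\|+\|\mathbf R\|\|\mathbf E\|$. Hence
$$\|\mathbf R\|^2\le\|\mathbf E\|^2+2\|\mathbf P_S\mathbf R\|\|\mathbf W\boldsymbol\Pi\|=(1+o_P(1))mq.$$
There are at most $e^{u/2}$ sets of size at most $k'$. Applying (5) to all of them gives $\operatorname{tr}\mathbf V_T\le(1+o_P(1))q$. By (9) and Theorem 1, the inflation is at most $(1-\eta)^{-1}+o_P(1)$.

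**Part b.** Use the groups and the rotation from A.4, with $n'=2n$. Give each task its own
$$g=\min\{\lfloor s_0/q\rfloor,\lceil n/\log M\rceil\}$$
groups. The assumptions imply $g\log M\asymp n$. So there is a constant $\tau^2\in(1,1+K_2/2]$ with $\tau^2\le M^{2g/n'}$ for large $n$.

Draw the columns of $\mathbf B_{-j}$ independently from the prior of Lemma 4. They have disjoint supports, so $\|\mathbf B_{-j}\|_{\rm op}^2=\tau^2-1$. Let $\mathbf b^j\sim N(\mathbf 0,\nu\mathbf I)$ with $\nu=(nq)^{-1/2}$. Then $\|\mathbf b^j\|=o_P(1)$, so the prior gives $\mathcal P_n(K_1,K_2)$ probability $1-o(1)$.

Given $\mathbf x_j$, the $q$ tasks, each with its own predictors, form independent problems. For each of them, Lemma 4 gives $d_n\le D/n=o(1)$. The one-task version of (17) is $\tau^2/\{2\nu(n-2)\}=o(1)$. Lemma 3 with $v=\tau^2$ and $n_1=n$ now yields $\liminf R_n\ge\tau^2>1$. ∎
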